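\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cost}{\mathscr L}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TCV}{TCV}

\title{A Determinant Proof of the Optimality of Deep Neural Collapse\\
in $L^2$-Regularized Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the first property of Deep Neural Collapse (DNC1) is globally
optimal for the constrained representation cost of Zangrando, Deidda, Brugiapaglia, Guglielmi
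and Tudisco. One determinant identity and the AM--GM inequality yield the minimal value, a
collapsed minimizer and a description of all minimizers, under the original hypotheses.
The original theorem also asserts that \emph{every} minimizer is collapsed. We show by explicit
examples that this is false as stated. We prove it for all optimized layers once the singular
value constraint is extended by one index, a change that discards exactly the minimizers
violating the assertion. The accompanying low-rank conclusion needs no correction: with $K$
classes, each penalized weight matrix of each minimizer has exactly $K$ nonzero singular values,
all equal.
\end{abstract}

\section{Introduction}

Trained classifiers often map all samples of a class to almost the same feature vector. This was
observed at the last hidden layer by \citet{papyan}, and at earlier layers by, among others,
\citet{rangamani}. The vanishing of within-class variability at intermediate layers is known as
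DNC1. A parallel line of work relates weight decay to weight matrices of small numerical rank
\citep{galanti,kuzborskij}.

The optimality of collapse was first studied in models whose features are free variables
\citep{mixon,zhu}. In the deep version of these models, deep neural collapse is optimal for two
classes \citep{sukenik23}, whereas for more classes it can lose to solutions of lower rank
\citep{sukenik24}. For deep regularized ResNets and transformers, global optima are approximately
collapsed at the last hidden layer \citep{sukenik25}.

The work closest to ours is that of \citet{source}. Following \citet{jacot22}, they write the
representation cost of a nonlinear network in terms of its feature matrices, and they minimize it
under three constraints. Their Theorem~4.2 states that the global minimizers satisfy DNC1, and
that each feature matrix is a scaled isometric image of the next
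preactivation.\footnote{Statements and numbering refer to the arXiv version with the title given
in the references. We have not compared it with the journal version.}
Their proof obtains a minimizer for one layer from a semicontinuity result and a blow-up estimate
for the pseudoinverse. It identifies that minimizer by a trace minimization theorem for
Brockett's cost function, and then eliminates the layers one at a time.

\subsection{Main Contributions}

We replace this argument by a direct inequality whose equality case can be read off. Our results
are the following:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item in Section~\ref{sec:opt} we prove that DNC1 is globally optimal and we determine all global
minimizers (Theorem~\ref{thm:main});
\item in Section~\ref{sec:counter} we show that some minimizers are not collapsed
(Proposition~\ref{prop:counter}). Thus the original statement \emph{cannot be proved as printed},
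and Theorem~\ref{thm:main}(c),(d) give its corrected form;
\item in Section~\ref{sec:rank} we add a brief proof of the companion bound on the rank of
stationary weights (Theorem~\ref{thm:tcv}).
\end{itemize}

The proof of Theorem~\ref{thm:main} uses no compactness, semicontinuity or optimization over
orthogonal matrices, and it treats all layers at once. Its tools are classical. The determinant
step is a case of the product inequality of \citet{horn}, which we derive in one line.
\citet{jacot23} used pseudo-determinants to bound representation costs and to show that weights
are close to partial isometries, and related product inequalities appear in
\citep{boix,ongie}. Our observation is that the singular values of the features cancel out of such
a bound under the constraints of \citet{source}. The collapsed configuration attaining the bound
is theirs.

Section~\ref{sec:setting} fixes the notation, Sections~\ref{sec:opt} and~\ref{sec:rank} state the
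results, and the appendices contain the complete proofs.

\section{Setting and Preliminaries}\label{sec:setting}

Let $X\in\R^{d\times N}$ hold $N$ samples from $K$ nonempty classes, and let $Y\in\R^{K\times N}$
hold their one-hot labels, so that $\rank Y=K$. We consider the network
\[
Z^0=X,\qquad Z^l=\sigma_l(W_lZ^{l-1})\in\R^{n_l\times N},\qquad l=1,\dots,L,
\]
with $L\ge3$ and $K=n_L\le\dots\le n_1=N$. Activations act entrywise. The function
$\sigma_1:\R\to\R$ is real analytic and not a polynomial, while $\sigma_2,\dots,\sigma_L$ are
bijections of $\R$ fixing $0$. These hypotheses are implied by those of \citet{source}.

We write $\|A\|$ for the Frobenius norm, $A^+$ for the pseudoinverse, and
$s_1(A)\ge s_2(A)\ge\cdots$ for the singular values, with $s_i(A)=0$ for $i>\rank A$.

\begin{definition}[Deep Neural Collapse 1]
DNC1 holds at layer $l$ if any two columns of $Z^l$ with the same label are equal.
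\end{definition}

The matrix $Z^1=\sigma_1(W_1X)$ is fixed and the variable is $Z=(Z^2,\dots,Z^L)$. Denote the
preactivations by $A^l:=\sigma_l^{-1}(Z^l)$. The equation $WZ^l=A^{l+1}$ is solvable exactly when
$A^{l+1}(Z^l)^+Z^l=A^{l+1}$, and its solution of least norm is then $A^{l+1}(Z^l)^+$. The
\emph{representation cost} is
\begin{equation}\label{eq:cost}
\cost(Z):=\frac12\sum_{l=2}^{L-1}\|W_{l+1}\|^2,\qquad W_{l+1}:=A^{l+1}(Z^l)^+ .
\end{equation}
Remark~\ref{rem:index} discusses the other ranges of summation that occur in \citep{source}.

\section{A Determinant Bound: Global Optimality of Deep Neural Collapse}\label{sec:opt}

\subsection{Characterizing All Optimal Representations}

We use the constraints of \citet[Definition~4.1]{source}, and include the interpolation condition
in the feasible set.

\begin{definition}[Constraints]
Fix $C_3,\dots,C_L>0$ and put $r_l:=\rank A^{l+1}$. The set $\mathcal S$ consists of all $Z$ with
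$Z^L=Y$ such that
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item $A^{l+1}(Z^l)^+Z^l=A^{l+1}$ for $l=1,\dots,L-1$;
\item $s_i(Z^l)\le C_{l+1}\,s_i(A^{l+1})$ for $i=1,\dots,r_l$ and $l=2,\dots,L-1$;
\item $\rank A^l\ge K$ for $l=2,\dots,L$.
\end{enumerate}
\end{definition}

Besides DNC1, the structure of interest is the recursion
\begin{equation}\label{eq:rec}
Z^l=C_{l+1}O_lA^{l+1},\qquad O_l\in\R^{n_l\times n_{l+1}},\quad O_l^\top O_l=I,
\qquad l=2,\dots,L-1 .
\end{equation}

\begin{theorem}[Optimality of DNC1 and description of the minimizers]\label{thm:main}
For almost every $(X,W_1)$ the matrix $Z^1$ is invertible. Whenever it is, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The minimum of $\cost$ on $\mathcal S$ equals $\frac K2\sum_{l=2}^{L-1}C_{l+1}^{-2}$. It is
attained at a point satisfying \eqref{eq:rec} and DNC1 at all layers $2,\dots,L$.
\item A point $Z\in\mathcal S$ is a minimizer if and only if, for each $l=2,\dots,L-1$, we have
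$r_l=K$ and there are matrices $O_l,E_l$ with
\[
Z^l=C_{l+1}O_lA^{l+1}+E_l,\qquad O_l^\top O_l=I,\qquad E_l^\top O_lA^{l+1}=0 .
\]
In that case $W_{l+1}$ has rank $K$ and its nonzero singular values equal $1/C_{l+1}$.
\item For a minimizer, the following three properties are equivalent: DNC1 holds at layers
$2,\dots,L$; $\rank Z^l=K$ for $l=2,\dots,L-1$; the recursion \eqref{eq:rec} holds.
\item If \textup{(II)} is imposed also for $i=r_l+1$, the minimal value is unchanged, and every
minimizer satisfies \eqref{eq:rec} and DNC1 at layers $2,\dots,L$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
Take $r_l$-dimensional volumes in $A^{l+1}=W_{l+1}Z^l$. By (II), the $r_l$ nonzero singular values
of $W_{l+1}$ have product at least $C_{l+1}^{-r_l}$. AM--GM and (III) give
$\|W_{l+1}\|^2\ge K/C_{l+1}^2$. Rescaled copies of $Y$ attain all these bounds simultaneously, so
the minimizers are the points at which each bound is an equality. The complete proof is in
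Appendix~\ref{app:main}.
\end{proof}

Parts (a)--(c) concern the original feasible set. Part (d) is the conclusion of
\citet[Theorem~4.2]{source} for all optimized layers, with the constant of proportionality made
explicit. By (c), the extra index removes precisely the minimizers for which that conclusion fails.

\begin{remark}[Role of the extra index]
Together with (I), the extra index says that $Z^l$ and $A^{l+1}$ have the same row space, and
hence the same pairs of equal columns. So in (d) DNC1 holds at every feasible point, and what
minimality adds is the recursion \eqref{eq:rec}.
\end{remark}

\subsection{Minimizers That Do Not Collapse}\label{sec:counter}

The printed theorem claims DNC1 at all layers $1,\dots,L$, for every minimizer on $\mathcal S$.
The fixed layer $1$ has to be left out when $N>K$, since an invertible matrix has distinct columns.
The claim also fails for the layers that are optimized.

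\begin{proposition}[The correction is necessary]\label{prop:counter}
Let $Z^1$ be invertible.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $n_2=K$, every minimizer on $\mathcal S$ satisfies DNC1 at layers $2,\dots,L$. If $n_2>K$,
then for all activations and constants some minimizer violates DNC1 at layer $2$.
\item For every $L\ge3$ there is an instance, with $\sigma_2,\dots,\sigma_L$ homeomorphisms, in
which some minimizer violates DNC1 at every hidden layer.
\end{enumerate}
\end{proposition}

The examples are given in Appendix~\ref{app:counter}. The step they contradict lies in the proof
of \citet[Lemma~B.1]{source}, where the singular values of an optimal $Z^l$ beyond the first $r_l$
are taken to be zero. These values can be positive without violating (II) or changing the cost.

\begin{remark}[Range of summation]\label{rem:index}
The cost \eqref{eq:cost} is the one in the weight-space definition and in the proof sketch of
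\citet{source}. Their feature-space formula and their appendix start the sum at $l=1$, and the
appendix makes $Z^1$ a variable subject to (II). This is our problem with the indices shifted, and
our results and proofs apply with layer $1$ in place of layer $2$.

Starting the sum at $l=1$ while keeping $Z^1$ fixed does not rescue the printed statement. Take
$L=3$, $Y=I_2$ and $\sigma_2=\sigma_3=\mathrm{id}$, and put $G=(Z^2)^\top Z^2$ and
$H=(Z^1)^\top Z^1$. The cost becomes $\frac12\tr(GH^{-1}+G^{-1})$, which for large $C_3$ is
minimal only at $G=H^{1/2}$. The claimed recursion would require $G$, and hence $H$, to be a
multiple of the identity.
\end{remark}

\section{Low-Rank Bias at Stationary Points}\label{sec:rank}

Theorem~\ref{thm:main}(b) gives low-rank weights at all global minimizers, collapsed or not. For
general stationary points, \citet[Theorem~3.5]{source} control the rank through the clustering of
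the features. We include this bound for completeness. The comparison matrix in our proof is theirs,
and the fact that a single sample has a gradient of rank at most one appears in \citep{galanti}.
We only replace their Taylor expansion by Jensen's inequality.

In this section the widths, the labels and $K\le N$ are arbitrary, biases are allowed, and the
activations and the loss $\ell$ are differentiable. Let $\Theta^*$ be a stationary point of
$\frac1N\sum_i\ell(f(\Theta,x_i),y_i)+\lambda\|\Theta\|^2$, where $f$ is the network and
$\lambda>0$. Fix $j<l$, let $z_i^j$ be the feature of sample $i$ at layer $j$, and put
$u_i=(z_i^j,y_i)$. The \emph{total cluster variation} $\TCV_{K,j}$ is the minimum of
$\frac1N\sum_k\sum_{i\in\mathcal C_k}\|u_i-\bar u_k\|^2$ over partitions into at most $K$ clusters
$\mathcal C_k$, with centroids $\bar u_k$. Finally, let $f_j$ be the part of the network after
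layer $j$, and set $G(z,y)=\nabla_{W_l}\ell(f_j(\Theta^*,z),y)$.

\begin{theorem}[Clustered features give nearly low-rank weights]\label{thm:tcv}
Suppose that $G$ is $C^2$ near the convex hull of the $u_i$, and that
$\|D^2G(u)[v,v]\|\le M\|v\|^2$ for all $u$ in this hull and all $v$. Then
\[
\min_{\rank R\le K}\|W_l^*-R\|\le\frac{M}{4\lambda}\TCV_{K,j}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tcv}. Minimizing over $j<l$ gives the original bound.

\section{Conclusions}

The optimality of DNC1 for the constrained representation cost follows from a volume inequality
for a single layer. Its equality case makes every penalized weight matrix a scaled partial isometry
of rank $K$. It does not exclude feature components that the next layer annihilates, and a
minimizer is collapsed exactly when these components are absent. We have not addressed the separate
results of \citet{source} on loss-decreasing paths and on stability under perturbations of the cost.

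\appendix

\section{Global Minima of the Representation Cost}\label{app:main}

We start with the inequality for one layer, in which $A$ stands for $A^{l+1}$ and $B$ for $Z^l$.

\begin{lemma}[Determinant bound for one layer]\label{lem:det}
Let $A\in\R^{n\times N}$ have rank $r\ge1$, let $B\in\R^{m\times N}$ with $m\ge n$, and let $C>0$.
Put $W=AB^+$, and assume that $WB=A$ and $s_i(B)\le Cs_i(A)$ for $i\le r$. Then
$\|W\|^2\ge r/C^2$, with equality if and only if
\begin{equation}\label{eq:split}
B=C\,OA+E\quad\text{for some }O,E\text{ with }O^\top O=I\text{ and }E^\top OA=0 .
\end{equation}
In that case $W$ has $r$ nonzero singular values, all equal to $1/C$. If moreover $\rank B=r$,
then $E=0$.
\end{lemma}

\begin{proof}
Since $W=AB^+$ and $A=WB$, the matrix $W$ has rank $r$. Let $W=UDV^\top$ be its compact singular
value decomposition, with $D$ of size $r\times r$. Then $UU^\top A=A$, so $U^\top A$ has the same
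nonzero singular values as $A$, and
\[
U^\top A=D\,V^\top B .
\]
Apply $F\mapsto\sqrt{\det(FF^\top)}$ to both sides. As $B^\top VV^\top B\preceq B^\top B$, we have
$s_i(V^\top B)\le s_i(B)\le Cs_i(A)$ for $i\le r$, and therefore
\[
\prod_{i=1}^r s_i(A)=\det D\,\prod_{i=1}^r s_i(V^\top B)\le C^r\det D\,\prod_{i=1}^r s_i(A).
\]
Hence $\det D\ge C^{-r}$, and AM--GM gives
\[
\|W\|^2=\tr D^2\ge r(\det D)^{2/r}\ge r/C^2 .
\]

Equality forces $D=I/C$, so that $VV^\top B=C\,VU^\top A$. Since $m\ge n$, the isometry sending the
columns of $U$ to those of $V$ extends to an isometry $O:\R^n\to\R^m$. Then $OA=VU^\top A$, and
\eqref{eq:split} holds with $E=(I-VV^\top)B$.

Conversely, assume \eqref{eq:split}. The columns of $O^\top E$ are orthogonal to the range of $A$,
so $W'=C^{-1}AA^+O^\top$ satisfies $W'B=A$. Thus $\|W\|^2=\|W'BB^+\|^2\le\|W'\|^2=r/C^2$.
Finally, if $\rank B=r$, then
$C^2\|A\|^2+\|E\|^2=\|B\|^2=\sum_{i\le r}s_i(B)^2\le C^2\|A\|^2$, so $E=0$.
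\end{proof}

The next fact is known in several forms \citep{nguyen,madden}, and we recall a direct proof. It
uses that a real analytic function on $\R^p$ which is not identically zero vanishes only on a null
set \citep{mityagin}.

\begin{lemma}[The first layer is generically invertible]\label{lem:generic}
For almost every $(X,W_1)\in\R^{d\times N}\times\R^{N\times d}$ we have $\det\sigma_1(W_1X)\ne0$.
\end{lemma}

\begin{proof}
The determinant is analytic in $(X,W_1)$, so one nonzero value suffices. Suppose that
$\sum_{j=1}^Nb_j\sigma_1(jt)=0$ for all $t$. Infinitely many Taylor coefficients of $\sigma_1$ at
$0$ are nonzero, so $\sum_jb_jj^k=0$ for infinitely many $k$. This forces $b=0$, since otherwise
the last nonzero term dominates as $k\to\infty$. Hence the vectors
$(\sigma_1(t),\dots,\sigma_1(Nt))$ span $\R^N$, and some $t_1,\dots,t_N$ give a basis. Take $je_1$
as the $j$-th column of $X$ and $t_ie_1^\top$ as the $i$-th row of $W_1$.
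\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first assertion is Lemma~\ref{lem:generic}. When $Z^1$ is invertible, (I) holds automatically
for $l=1$. For every $Z\in\mathcal S$, Lemma~\ref{lem:det} and (III) give
\begin{equation}\label{eq:layer}
\|W_{l+1}\|^2\ \ge\ r_l/C_{l+1}^2\ \ge\ K/C_{l+1}^2,\qquad l=2,\dots,L-1 .
\end{equation}

(a) Let $Y_l\in\R^{n_l\times N}$ be $Y$ followed by zero rows. Define nonzero numbers by $a_L=1$
and $a_l=C_{l+1}\sigma_{l+1}^{-1}(a_{l+1})$, and put $\bar Z^l=a_lY_l$ for $l=2,\dots,L$. Since
$Y_l$ has entries in $\{0,1\}$, the preactivations are $\bar A^l=\sigma_l^{-1}(a_l)Y_l$. All these
matrices have the row space of $Y$, which gives (I), (III) and $r_l=K$. They satisfy
\eqref{eq:rec} with $O_l=[I\;\,0]^\top$, which gives (II). By Lemma~\ref{lem:det}, $\bar Z$ turns
every inequality in \eqref{eq:layer} into an equality. It is therefore a minimizer with the stated
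value, and it satisfies DNC1 by construction.

(b) By (a), a point of $\mathcal S$ is a minimizer exactly when all inequalities in
\eqref{eq:layer} are equalities. Now apply the equality case of Lemma~\ref{lem:det}.

(c) DNC1 gives $\rank Z^l\le K$, and (I) gives $\rank Z^l\ge r_l=K$. If $\rank Z^l=K$ for
$l=2,\dots,L-1$, then each $E_l$ vanishes by Lemma~\ref{lem:det}, which is \eqref{eq:rec}. If
\eqref{eq:rec} holds, DNC1 passes from $Z^L=Y$ down to $Z^2$, because entrywise maps and left
multiplication preserve the equality of two columns.

(d) The extra constraint reads $\rank Z^l\le r_l$, and $\bar Z$ satisfies it. So the new minimizers
are the minimizers on $\mathcal S$ with $\rank Z^l=K$ for $l=2,\dots,L-1$, and (c) applies.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

(i) If $n_2=K$, then $K\le r_l\le\rank Z^l\le n_l=K$ for $l=2,\dots,L-1$, and
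Theorem~\ref{thm:main}(c) applies.

If $n_2>K$, then $N>K$, so two samples $i\ne j$ share a label. In the minimizer $\bar Z$ above,
replace $\bar Z^2$ by
\[
Z^2=a_2Y_2+E_2,\qquad E_2=\tfrac12a_2\,e_{K+1}(e_i-e_j)^\top .
\]
The nonzero rows of $Z^2$ are mutually orthogonal and the new one is the shortest. So the $K$
largest singular values are unchanged, and (II) holds. The row space has grown, so (I) holds. The
first $K$ rows of $A^2$ are unchanged, so (III) holds. Since $E_2^\top Y_2=0$, the new point is a
minimizer by Theorem~\ref{thm:main}(b). Columns $i$ and $j$ of $Z^2$ differ.

(ii) Take $K=2$, $N=n_1=\dots=n_{L-1}=3$, and
\[
Y=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad
O=\frac19\begin{pmatrix}1&4\\4&7\\8&-4\end{pmatrix},\qquad
E=\begin{pmatrix}8&-8&0\\-4&4&0\\1&-1&0\end{pmatrix}.
\]
Then $O^\top O=I$, $O^\top E=0$ and $EY^\top=0$. Put
\[
B=90\,OY+E=\begin{pmatrix}18&2&40\\36&44&70\\81&79&-40\end{pmatrix},\qquad
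T=\begin{pmatrix}2&1&4\\3&5&27\\169&28&-1\end{pmatrix}.
\]
The singular values of $B$ are $90\sqrt2$, $90$ and $9\sqrt2$, and those of $Y$ are $\sqrt2$ and
$1$. The matrix $T$ has rank $2$, since its third column is six times the second minus the first.
Let $\sigma_{L-1}$ be an increasing piecewise linear homeomorphism of $\R$ that sends
\[
-1,\,0,\,1,\,2,\,3,\,4,\,5,\,27,\,28,\,169
\quad\text{to}\quad
-40,\,0,\,2,\,18,\,36,\,40,\,44,\,70,\,79,\,81,
\]
respectively, so that $\sigma_{L-1}(T)=B$. Let the other $\sigma_l$ with $l\ge2$ be the identity,
let $C_L=90$, and let the other constants be $1$.

Set $Z^L=Y$, $Z^{L-1}=B$, and $Z^l=T$ for $2\le l\le L-2$. Then $A^L=Y$ and $A^l=T$ for
$2\le l\le L-1$, so (III) holds and every $r_l$ equals $2$. Constraints (I) and (II) hold for
$l=L-1$ because $B$ is invertible and has the singular values above. They hold for
$2\le l\le L-2$ because $Z^l=A^{l+1}$. By Theorem~\ref{thm:main}(b), $Z$ is a minimizer. The first
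two samples share a label, yet their features differ at every hidden layer.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:tcv}}\label{app:tcv}

By the chain rule, $G(u)$ is the outer product of the gradient with respect to the preactivation of
layer $l$ and the input of that layer. Hence $\rank G(u)\le1$. Choose a partition attaining
$\TCV_{K,j}$. Stationarity gives the first of the following identities, and the second defines a
matrix of rank at most $K$:
\[
W_l^*=-\frac1{2\lambda N}\sum_iG(u_i),\qquad
R:=-\frac1{2\lambda N}\sum_k|\mathcal C_k|\,G(\bar u_k).
\]
For any matrix $S$ with $\|S\|=1$, the function $u\mapsto\langle S,G(u)\rangle+\frac M2\|u\|^2$ is
convex on the convex hull of the $u_i$. Jensen's inequality on each cluster yields
\[
2\lambda N\,\langle S,W_l^*-R\rangle
\le\frac M2\Big(\sum_i\|u_i\|^2-\sum_k|\mathcal C_k|\,\|\bar u_k\|^2\Big)
=\frac{MN}2\TCV_{K,j}.
\]
Taking the supremum over $S$ completes the proof. \hfill$\square$

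\end{document}
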